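# Pricing and Repositioning in Large Vehicle-Sharing Networks: A Zone Timetable Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle-sharing system is hard to control when it has many stations but only a few vehicles per station. Static policies can then lose a constant fraction of the optimal reward. Asymptotically optimal policies are known for hub-and-spoke networks, but not for spatial networks without hubs, such as grids.

This paper solves the problem, for joint pricing, dispatch and costly repositioning, on planar and, more generally, hyperfinite networks of bounded degree. We show that *timetable policies* are near-optimal. Under such a policy, zones of bounded size run their own fleets without communicating, and periodically hand over precomputed numbers of vehicles.

The proof has three parts: a relaxation that treats the vehicles of each zone as a team; a decomposition of its solution into finite-horizon routines; and a convexity theorem, which mixes routines along traveling fronts while conserving vehicles.

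The outcome is a polynomial-time algorithm that loses at most any fixed $\varepsilon$ per station and unit of time against the optimal state-dependent policy, for every fleet size. It needs no mixing, concavity or spatial homogeneity.

**Keywords:** Vehicle Sharing, Closed Queueing Networks, Lagrangian Relaxation, Approximation Schemes

## 1 Introduction

Closed queueing networks are a standard model of bike sharing, car sharing and ride hailing (Waserhole and Jost [18], Banerjee et al. [5]). The operator sets prices, dispatches vehicles and repositions empty ones. The optimal decision may depend on the positions of all $m$ vehicles among the $n$ stations, so dynamic programming has an exponential state space.

One approach is to use static policies. With instantaneous trips, static prices earn a fraction $m/(m+n-1)$ of the optimum [18, 5]. Elmachtoub and Shi [10] recently found the tight fraction $m/(m+\min\{m,n\}-1)$. Both [5] and [10] also treat the redirection of empty vehicles. These guarantees hold on every network, but the best of them is about $1/2$ for large $m\le n$. The asymptotic results of Braverman et al. [7] and Banerjee et al. [6] likewise need many vehicles per station.

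A second approach exploits the structure of the network when $m$ and $n$ grow together. Two kinds of structure should be distinguished. In the first, many stations are pooled. Balseiro et al. [4] prove that a Lagrangian policy is asymptotically optimal on *hub-and-spoke networks*, and Akturk et al. [1] study a mean-field model with many stations.

In the second kind, *spatial networks*, each station exchanges vehicles with a few neighbors, and no hub averages out the fluctuations. Balseiro et al. extend their bound and policy to networks with spoke-to-spoke trips. To our knowledge, it has remained open whether a relaxation of this type is asymptotically tight on spatial networks, and whether any efficient algorithm is near-optimal there, even on grids. We answer both questions affirmatively for systems that can reposition vehicles at a finite cost.

**Our work.** We start from an idea of Gu et al. [12] in multi-agent reinforcement learning. They regroup identical agents on a network of states into teams indexed by location, split the value among the teams, and optimize each team locally for decentralized execution. Our teams are the vehicles in the zones of a partition.

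The localization in [12] rests on exponential decay of the team Q-functions, which comes from discounting. The average-reward version of Qu et al. [15] requires weak interactions. Neither is available here. Vehicles are conserved, and closing a single edge can destroy the reward of the whole network (Example 2.3). We therefore preserve the mean flows between teams. The main task is to show that balancing these flows *on average* is enough.

**Our contribution.** We prove two main results.

First, the zone relaxation is asymptotically tight on every hyperfinite class of networks. Its value is nearly attained by a timetable policy whose period does not depend on $n$ (Theorem 5.1).

Second, such a policy can be computed in polynomial time (Theorem 5.2). When the optimal reward is of order $n$, this gives a factor $1-\varepsilon$ in place of a constant factor. The optimum of pricing alone can also be nearly matched with an arbitrarily small rate of empty moves per station (Corollary 5.3).

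Several ingredients come from earlier work. The relaxation follows [4], with zones in place of spokes. Cutting a graph into small pieces goes back to Lipton and Tarjan [14] and Baker [3]. Following a simulated system is used for restless bandits by Hong et al. [13]. Our truncation is a form of the biting lemma [8], and our fronts are a graph analogue of laminates for divergence-free fields (Tartar [17]). Gladbach et al. [11] homogenize nonconvex flow problems on stationary random graphs in $\mathbb R^d$. Our networks need no such stationarity or embedding.

**Notation.** We write $\|\cdot\|$ for the $\ell^1$ norm, and $|x|$ for the total of a nonnegative vector. Each edge $e$ is oriented arbitrarily from $e^-$ to $e^+$. A *flow* is a real function $f$ on edges, and $\partial f(i)$ is its net inflow to $i$. A *circulation* has $\partial f=0$. For a function $\theta$ on vertices, $\nabla\theta(e)=\theta(e^+)-\theta(e^-)$.

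A *rounding* of a circulation is an integer circulation obtained by rounding each coordinate up or down. We use two classical facts [16]: every circulation is a convex combination of its roundings, and a feasible minimum-cost flow problem with positive costs and integer supplies has an integer optimum.

## 2 Vehicle Sharing with Local Demand

### 2.1 Review of the Closed Network Model

The stations form a connected graph $G=(\mathcal S,\mathcal E)$ with $|\mathcal S|=n$ and degrees at most $\Delta$. An *arc* is a pair $(i,j)$ of adjacent stations or a loop $(i,i)$. The state is the *stock* $x\in\mathbb N^{\mathcal S}$, with $|x|=m$. As in the basic models of [4, 5, 18], moves are instantaneous.

**Requests.** There are finitely many request types. Type $\tau$ has a destination $d(\tau)$ and arrives as an independent Poisson process of rate $\lambda_\tau>0$. Time is scaled so that $\sum_{\tau:d(\tau)=j}\lambda_\tau\le1$ for every $j$.

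The operator either declines a request or makes an offer from a finite menu $O_\tau$. An offer $u$ has an arc $a(u)=(i,d(\tau))$, an acceptance probability $q_u$ and a reward $r_u\in[-1,1]$. It is available if the request finds $x_i\ge1$. If it is accepted, a vehicle moves along $a(u)$ and $r_u$ is earned. Menus can thus encode both the price and the station from which a vehicle is dispatched.

**Repositioning.** For a nonnegative vector $g$ on non-loop arcs, let $\operatorname{net}g$ be its net flow, and write $\partial g=\partial\operatorname{net}g$. We identify a flow with the arc vector that uses each edge in one direction only.

At any time, the operator may choose an integer $g$ with $x+\partial g\ge0$ and move to $x+\partial g$. The cost is $c(g)=\sum_a c_ag_a$, where $1/\bar c\le c_a\le\bar c$ for a constant $\bar c\ge1$. For convenience, $g$ may contain cycles. Deleting them lowers the cost, and the rest can be driven one vehicle and one edge at a time.

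**Objective.** Policies may use randomization and the entire past. The optimal value is
$$V^*=\sup_{\text{policies}}\ \limsup_{t\to\infty}\frac1t\,\mathbb E[\text{ride rewards minus repositioning costs in }[0,t]].$$
It does not depend on the initial stock. From now on, "reward" includes repositioning costs.

### 2.2 Hyperfinite Networks and Timetable Policies

**Definition 2.1** (Elek [9]). A class $\mathcal G$ of graphs with degrees at most $\Delta$ is *hyperfinite* if for every $\delta>0$ there is $k$ such that every $n$-vertex graph in $\mathcal G$ can be split into components of at most $k$ vertices by deleting at most $\delta n$ edges.

Examples are the bounded-degree planar graphs [14], the bounded-degree graphs excluding a fixed minor [2], and the finite subgraphs of $\mathbb Z^d$. Joining all vertices within a fixed distance preserves hyperfiniteness, so trips of bounded length are covered. We fix $\mathcal G$, $\Delta$ and $\bar c$, and assume $G\in\mathcal G$.

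A *zoning* is a partition of $\mathcal S$ into connected *zones*. Its *cut* $\Gamma$ consists of the edges between different zones. Put $G^\circ=G-\Gamma$.

**Definition 2.2.** A *timetable policy* has a period $T$, a stock $z$ with $|z|\le m$, and a *timetable*, which is an integer flow on $\Gamma$ with zero net inflow to each zone. The remaining $m-|z|$ vehicles are parked.

Each period starts from $z$. During the period, a zone uses only its own arcs and observes only requests with destinations in it. At the end, one repositioning step sends the timetable across $\Gamma$ and restores $z$ by the cheapest moves inside the zones.

The timetable cannot be omitted.

**Example 2.3.** Take a cycle with $m=n$ and $c_a=1$. Requests for $(i,i+1)$ arrive at rate one, always accept, and pay one. Serving them whenever possible makes the uniform law on stocks stationary, and earns $nm/(m+n-1)>n/2$. If one edge is never used, all but a bounded number of rides must be undone by empty moves. The long-run reward is then at most zero.

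## 3 Analysis of the Zone Relaxation

We first define the relaxation (Section 3.1). We then introduce routines (Section 3.2), and show that they can be mixed so as to attain its value (Section 3.3).

### 3.1 Relaxation on the Network of Teams

For a zone $C$, let $\mathcal X_C=\{x\in\mathbb N^C:|x|\le m\}$. For an arc $a$ touching $C$, let $x^a$ be the result of a move along $a$, where only coordinates in $C$ are updated. The move is *allowed* at $x$ if $x^a\in\mathcal X_C$ and the tail of $a$ is either occupied or outside $C$.

The variables are a probability vector $\pi_C$ on $\mathcal X_C$ and the following nonnegative rates, which vanish for moves that are not allowed:

- $y_C(x,u)$, for offers $u$ with destination in $C$;
- $w_C(x,a)$, for non-loop arcs $a$ touching $C$.

If the head of $a$ is in $C$, then $w_C$ counts empty moves. Otherwise it counts all departures along $a$. Put
$$v_C(x,a)=w_C(x,a)+\sum_{u:\,a(u)=a}q_uy_C(x,u).$$
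The *zone relaxation* is the linear program
$$
\begin{aligned}
U=\max\ &\sum_C\sum_x\Big(\sum_u q_ur_uy_C(x,u)-\sum_{a\text{ with head in }C}c_aw_C(x,a)\Big)\\
\text{s.t. }\ &\textstyle\sum_{u\in O_\tau}y_C(x,u)\le\lambda_\tau\pi_C(x)&&\text{for }d(\tau)\in C,\ x\in\mathcal X_C,\\
&\textstyle\sum_a v_C(x,a)=\sum_{(x',a):\,(x')^a=x}v_C(x',a)&&\text{for }x\in\mathcal X_C,\\
&\textstyle\sum_xv_C(x,a)=\sum_xv_{C'}(x,a)&&\text{for }a\text{ from }C\text{ to }C'\ne C,\\
&\textstyle\sum_C\sum_x|x|\,\pi_C(x)\le m.
\end{aligned}\tag{LP}
$$
Dualizing the last two constraints leaves one Markov decision process for each team. For an optimal solution, let $J^*$ be the net flow of the arc rates $\sum_xv_C(x,a)$, each arc counted once.

**Lemma 3.1.** $U\ge V^*\ge0$, and $J^*$ is a circulation.

The proof is in Appendix A. The relaxation lets a team alternate arbitrarily slowly between regimes with different stocks and boundary flows. Buffers at zone boundaries therefore do not directly implement its solution.

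### 3.2 Scripts and Routines

A *script* is a policy on $G^\circ$, over an integer horizon $T\ge1$, for a virtual system in which vehicles may also be inserted or deleted for free. This may happen at any time, including just before an offer. We write $\xi_0$ for its initial stock, $I$ for the number of insertions, $F$ for its total net flow, and $R$ for its expected reward. Its *traffic* is the expected number of moves along each edge or loop. Put $C_0=(1+\bar c)(\Delta+2)$.

**Lemma 3.2** (Shadowing). Given a script and a stock $z$, there are a policy on $G^\circ$ starting from $z$ and a random nonnegative integer arc vector $\hat g$, the *backlog*, with the following properties. Together they have net flow $F$ and at most the script's traffic, and
$$\mathbb E[\text{reward}-c(\hat g)]\ge R-C_0T\,\mathbb E\big[|(\xi_0-z)^+|+I\big].$$
Moreover, let $K$ be an integer flow on $G^\circ$ with $z+\partial K\ge0$. Repositioning by $\hat g$ together with $K-F$ at time $T$ makes the net flow exactly $K$, at a further expected cost of at most $\bar c\,\mathbb E\|F-K\|$.

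**Asymptotic setting.** In the rest of this section and Appendices B–D, we consider a sequence of instances and zonings indexed by $\nu$, with
$$n\to\infty,\qquad m\le\kappa n,\qquad |\Gamma|=o(n).\tag{3.1}$$
Limits in $\nu$, including $o(n)$, are taken along a fixed nonprincipal ultrafilter, so every bounded sequence converges. A statement *holds* if it holds for a set of indices in the ultrafilter. *Constants*, such as $\kappa$, horizons and tolerances, do not depend on $\nu$.

A possibly random field $f$ on stations, edges or loops is *uniformly integrable* (UI) if
$$\lim_{b\to\infty}\lim_\nu\frac1n\,\mathbb E\sum_i(|f(i)|-b)^+=0.$$
This property is preserved by sums, constant multiples, domination, expectation, and summation over neighborhoods of constant radius. If $f$ is UI, then $\mathbb E\|f\|=O(n)$. Splitting $f$ at height $b$ also shows that
$$\mathbb E\|\phi f\|=o(n)\quad\text{if $\phi$ is bounded by a constant and }\mathbb E\|\phi\|=o(n).\tag{3.2}$$

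**Definition 3.3.** A *routine* is a policy on $G^\circ$ with a constant horizon $T$ and a deterministic initial stock $z$, of any size, such that:

1. its net flow is almost surely a deterministic integer flow $K$ with $\|\partial K\|=o(n)$;
2. its traffic and $z$ are UI.

A routine can be run $p$ times in succession from $z+p(\partial K)^-$. Its horizon can therefore be multiplied by any constant at the price of $o(n)$ vehicles.

**Lemma 3.4** (Closing). Suppose a script has constant horizon $T$, UI traffic and a deterministic UI initial stock $z$. Let $J$ be a deterministic UI flow on $G^\circ$ with $\|\partial J\|=o(n)$. Then there is a routine with horizon $T$, with $|z|+o(n)$ vehicles, with $\|K-TJ\|\le|\mathcal E|$, and with expected reward at least
$$R-C_0T\,\mathbb EI-\bar c\,\mathbb E\|F-TJ\|-\bar c|\mathcal E|.$$

Both lemmas are proved in Appendix B.

### 3.3 Convexity of Attainable Performance

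For a flow $f$ on $G^\circ$, let $\|f\|_*$ be its $\ell^1$ distance from the circulations on $G^\circ$. Call a triple $(J,M,r)$ of a flow and two numbers *attainable* if for every $\varepsilon>0$ some routine satisfies
$$\|K/T-J\|_*\le\varepsilon n,\qquad |z|\le M+\varepsilon n,\qquad R/T\ge r-\varepsilon n.\tag{3.3}$$

**Proposition 3.5** (Convexity). The midpoint of two attainable triples is attainable.

Alternating two routines in time would need the larger fleet. Alternating them in space would violate flow conservation. Instead, we switch along a moving front, at the speed at which the difference of the flows delivers the difference of the stocks. The fronts are level sets of a dual optimal transport potential. Details are in Appendix C.

**Proposition 3.6** (Attainment). For any optimal solutions of (LP), there are an attainable triple $(J,m,r)$ and a nonnegative arc vector $g$ on $G$ such that
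$$\|J+\operatorname{net}g-J^*\|=o(n),\qquad r-c(g)\ge U-o(n).$$

The proof, in Appendix D, conditions the solution on its local vehicle density. Each conditional law yields a routine, and Proposition 3.5 recombines them.

## 4 Algorithm Design

Once the timetable is fixed, the zones are coupled only through the division of the fleet. This leads to the following subroutines, proved in Appendix E.

**Lemma 4.1.** Fix $\varepsilon>0$ and positive integers $k,T$, and let the input be rational.

1. There is an explicit integer $\kappa=O(\varepsilon^{-2})$ such that reducing the fleet to $\min\{m,\kappa n\}$ lowers $V^*$ by at most $\varepsilon n$.
2. A zoning with zones of size at most $k$, whose cut is at most three times the smallest possible, can be found in polynomial time.
3. Given such a zoning, a timetable and $m\le\kappa n$, one can compute in polynomial time a timetable policy of period $T$ and a lower bound $\hat V$ on its average reward. The bound is within $\varepsilon n$ of the best reward for that period and timetable.

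> **Algorithm 1: Zone Timetable**
>
> 1. **Input:** an instance and a tolerance $\varepsilon$.
> 2. Park all but $\min\{m,\kappa n\}$ vehicles.
> 3. **For** $k=1,2,\dots$:
>    - Compute a zoning by Lemma 4.1(2), and solve (LP) to obtain $U$ and $J^*$.
>    - **For** $T=1,\dots,k$:
>      - Compute a rounding $K^*$ of $TJ^*$.
>      - Apply Lemma 4.1(3) with the timetable $K^*|_\Gamma$.
>      - If $\hat V\ge U-2\varepsilon n$, **output** the policy and stop.

## 5 Near-Optimality of the Relaxation and the Algorithm

**Theorem 5.1** (Tightness). For all $\kappa,\varepsilon>0$ there is an integer $\nu=\nu(\mathcal G,\bar c,\kappa,\varepsilon)$ with the following property. Let $n\ge\nu$, $m\le\kappa n$ and $|\Gamma|\le n/\nu$, and take any optimal solution of (LP). Then there is $T\le\nu$ such that, for every rounding $K^*$ of $TJ^*$, some timetable policy with period $T$ and timetable $K^*|_\Gamma$ has average reward at least $U-\varepsilon n$. In particular,
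$$V^*\le U\le V^*+\varepsilon n.$$

**Theorem 5.2** (Approximation scheme). For every fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time on all instances with $G\in\mathcal G$ and any fleet size. It returns a timetable policy with average reward at least $V^*-3\varepsilon n$. The zone sizes and the period are bounded in terms of $\mathcal G$, $\bar c$ and $\varepsilon$ alone.

Both proofs are in Appendix E. On instances with $V^*\ge\alpha n$ for a fixed $\alpha>0$, this is a multiplicative approximation scheme.

**Corollary 5.3.** Let $V^0$ be the optimal reward when repositioning is forbidden, and fix $\varepsilon\in(0,1)$. One can compute in polynomial time a policy whose rides earn at least $V^0-\varepsilon n$ per unit time, with at most $2\varepsilon n$ single-edge empty moves per unit time.

*Proof.* Set $c_a=1/\varepsilon$ and use tolerance $\varepsilon/3$. The net reward is at least $V^0-\varepsilon n\ge-\varepsilon n$. Rides earn at most $n$, so empty moves cost at most $2n$. **Q.E.D.**

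**Remark 5.4** (Scope). The proof uses compactness and gives no explicit bound on the degree of the polynomial. The algorithm does not need one, since $U$ certifies its output. We do not treat travel times, and we do not remove the last empty moves from Corollary 5.3. Hubs have unbounded degree, so our results complement those of [4] and do not contain them.

# Appendix

## A Proof of Lemma 3.1

Doing nothing shows that $U,V^*\ge0$. Take a policy of positive value, delete the cycles from its repositioning steps, and perform the rest one move at a time.

Define $\pi_C,y_C,w_C$ as its expected time fractions and event rates on $[0,t]$. These satisfy the constraints of (LP), except that each balance equation has error at most $1/t$. Their objective value is the policy's average reward on $[0,t]$. Along times realizing the limit superior, the rates are bounded, because rides earn at most $n$ per unit time and $c_a\ge1/\bar c$. Any limit point is feasible, so $U\ge V^*$.

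Multiplying the balance equations by $x_i$ and summing over $x$ gives $\partial J^*(i)=0$. **Q.E.D.**

## B Proofs of Lemmas 3.2 and 3.4

**Proof of Lemma 3.2.** Simulate the script on the real requests. Let $\xi$ and $x$ be the virtual and real stocks.

When the script makes an offer from $i$, make the same offer if $x_i\ge1$. Otherwise decline and draw the answer artificially. If that answer is an acceptance, call the ride *missed* and add its arc, unless it is a loop, to the backlog.

When the script repositions by $g$, decompose $g$ into cycles and unit paths from stations with $\partial g<0$ to stations with $\partial g>0$. Take the paths in turn, and drive a path if its first station holds a real vehicle. Add the other paths and all cycles to the backlog. The claims on net flow and traffic follow.

Let $d=|(\xi-x)^+|$, with initial value $d_0$. A move made in both systems leaves $d$ unchanged. A ride or path used only virtually starts where $x_i=0<\xi_i$. It lowers one term of $d$ by one and raises at most one term by one. Deletions do not increase $d$, so $d\le d_0+I$ throughout.

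A request can lead to a missed ride only if it triggers an insertion, or if it finds $\xi_i>x_i$ within distance one of its destination. Requests of the second kind have intensity at most $(\Delta+1)d$. The expected number of missed rides is therefore at most $(\Delta+2)T\,\mathbb E(d_0+I)$. Each loses at most $1+\bar c$, and a deferred empty move costs the same as in the script.

The final step leads to the stock $z+\partial K\ge0$, so it is feasible. **Q.E.D.**

**Proof of Lemma 3.4.** Extend $TJ$ to a circulation by joining a new vertex to every station. Take a random rounding with this mean, and let $K$ be its restriction to $G^\circ$. Each $\partial K(i)$ is then an unbiased rounding of $T\partial J(i)$.

The absolute value is affine between consecutive integers, so $\mathbb E\|\partial K\|=T\|\partial J\|$. Fix a realization with $\|\partial K\|\le T\|\partial J\|=o(n)$, and apply Lemma 3.2 from the stock $z+(\partial K)^-$. The resulting traffic is at most twice the script's traffic plus $T|J|+1$, so it is UI. **Q.E.D.**

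## C Proof of Proposition 3.5

### C.1 Intermediate Scales

For each $l\ge1$, choose at most $2^{-l}n$ edges whose deletion leaves components of size bounded in terms of $l$. Let $\mathcal P_j$ be the partition into components, called *cells*, obtained by deleting $\Gamma$ and the chosen sets for all $l>j$.

Then $\mathcal P_j$ refines $\mathcal P_{j+1}$, and its cells have size at most a constant $k_j$. Since $G$ is connected, both its cut and its number of cells are at most $2^{-j}n+o(n)$. Let $\Pi_j$ denote averaging over its cells.

If $j_\nu\to\infty$, the partition $\mathcal Q=\mathcal P_{j_\nu}$ has a cut of size $o(n)$. By (3.2), every UI field has mass $o(n)$ on this cut and on the stations touching it.

We use the following diagonal argument. Suppose countably many arrays $A^i_\nu(j)$ have finite limits $A^i(j)$ in $\nu$, and $A^i(j)\to A^i(\infty)$. Let $\bar\jmath_\nu$ be the largest $j\le\nu$ such that $|A^i_\nu(l)-A^i(l)|\le1/l$ whenever $i\le l\le j$. Then $\bar\jmath_\nu\to\infty$. Moreover, $A^i_\nu(j_\nu)\to A^i(\infty)$ for every $i$ and every $j_\nu\to\infty$ with $j_\nu\le\bar\jmath_\nu$. We call such sequences *sufficiently slow*.

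**Lemma C.1.** Let $f$ be a UI field on stations. For every sufficiently slow $j_\nu$, averaging over $\mathcal Q=\mathcal P_{j_\nu}$ satisfies
$$\lim_{j\to\infty}\lim_\nu\frac1n\,\mathbb E\|\Pi_jf-\Pi_{\mathcal Q}f\|=0.$$

*Proof.* For an integer $b$, let $f^b$ be $f$ clipped to $[-b,b]$. Apply the diagonal argument to $A^b_\nu(j)=n^{-1}\mathbb E\|\Pi_jf^b\|_2^2$, which is bounded and nonincreasing in $j$. By Pythagoras and Cauchy–Schwarz, the inner limit is at most
$$\sqrt{A^b(j)-A^b(\infty)}+2\lim_\nu n^{-1}\mathbb E\|f-f^b\|.$$
Let $j\to\infty$ and then $b\to\infty$. **Q.E.D.**

### C.2 Mixing Two Routines

It suffices to consider two routines with a common horizon $T$ and data $(K^\omega,z^\omega,R^\omega)$, $\omega\in\{0,1\}$. We show that the average of the two triples $(K^\omega/T,|z^\omega|,R^\omega/T)$ is attainable. Put
$$H=K^1-K^0,\qquad\zeta=z^1-z^0.$$
Constants in $O(\cdot)$ may depend on the two routines, but not on the parameters $\eta,p$ chosen below.

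*Step 1: A transport potential.* For a cell $D$, let $W(D)$ be the $\ell^1$ distance of $H$, restricted to the edges inside $D$, from the circulations in $D$. Gradients are the orthogonal complement of circulations, so duality gives
$$W(D)=\max\Big\{\sum_{e\subset D}H(e)\nabla\theta(e):\ |\nabla\theta|\le1\text{ inside }D\Big\}.\tag{C.1}$$

Let $W_j$ be the distance of $H$ from the circulations vanishing on the cut of $\mathcal P_j$. It is $O(n)$ and nonincreasing in $j$. It equals $\sum_{D\in\mathcal P_j}W(D)$ plus the mass of $|H|$ on the cut.

Take $j'_\nu$ sufficiently slow for $W_j/n$. Choose $\theta$ optimal in (C.1) on every cell of $\mathcal P_{j'_\nu}$, and set
$$\sigma(i)=\sum_{e:\,e^+=i}H(e)\nabla\theta(e),$$
omitting the cut edges of that partition. This field is UI.

Next take $j_\nu\le j'_\nu$ slow enough that Lemma C.1 applies to $\sigma$ and $\zeta$, and that $k_{j_\nu}=o(n)$. Let $\mathcal Q=\mathcal P_{j_\nu}$.

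In all formulas below, including that for $\sigma$, set $K^0,K^1,H$ to zero on the cut of $\mathcal Q$. This changes these fields and their net inflows by $o(n)$ in norm. Write $\sigma(D)=\sum_{i\in D}\sigma(i)$. By (C.1), $\sigma(D)\le W(D)$ for each $D\in\mathcal Q$. Since $W_{j_\nu}=W_{j'_\nu}+o(n)$,
$$\sum_{D\in\mathcal Q}\big(W(D)-\sigma(D)\big)=o(n).\tag{C.2}$$

*Step 2: Still and moving cells.* Fix $\eta\in(0,1/2)$. Call $D\in\mathcal Q$ *still* if $\sigma(D)\le\eta|D|$, and *moving* otherwise. By (C.2),
$$\sum_{D\text{ still}}W(D)\le\eta n+o(n).\tag{C.3}$$

Attribute each reward and cost to the edge or loop on which it arises. Let $R^\omega(D)$ be the expected reward of routine $\omega$ inside $D$. We can choose $\omega_D\in\{0,1\}$ on the still cells so that
$$\sum_{D\text{ still}}(\omega_D-\tfrac12)\zeta(D)=o(n),\qquad
\sum_{D\text{ still}}(\omega_D-\tfrac12)\big(R^1(D)-R^0(D)\big)=o(n).\tag{C.4}$$
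Indeed, in each sum the coefficients have total absolute value $O(n)$ and, by (3.2), maximum $o(n)$. Independent fair choices therefore give mean zero and variance $o(n^2)$.

Choose a constant $b\ge1$ with $\sum_i(|\zeta(i)|-b)^+\le\eta n$. On moving cells define
$$\beta=-\frac{(\Pi_{\mathcal Q}\zeta)^b}{\Pi_{\mathcal Q}\sigma},\qquad h=\Pi_j(\zeta+\beta\sigma),$$
where the superscript denotes clipping. The field $\beta$ is constant on each cell of $\mathcal Q$, and $|\beta|\le\Lambda:=b/\eta$. For a large constant $j$, Lemma C.1 and Jensen's inequality give
$$\|h\|\le\|\Pi_j\zeta-\Pi_{\mathcal Q}\zeta\|+\Lambda\|\Pi_j\sigma-\Pi_{\mathcal Q}\sigma\|+\eta n\le2\eta n.$$

Within moving cells, $\zeta+\beta\sigma-h$ sums to zero on each cell of $\mathcal P_j$. Routing it along spanning trees of these cells gives a UI flow $\psi$ with
$$\partial\psi=\zeta+\beta\sigma-h\quad\text{on moving cells}.\tag{C.5}$$
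On still cells put $h=0$ and $\psi=0$.

*Step 3: A traveling front.* Let $\chi:\mathbb R\to[0,1]$ have period one. In each period it equals $0$ and $1$ on intervals of length $1/2-\eta$, joined by two linear ramps of length $\eta$. Its mean is $1/2$.

We use $p$ rounds of length $T$, where $p$ is a large constant. For $s\in[0,p]$ and $i$ in a moving cell, put
$$\chi_i(s)=\chi\Big(\frac{s+\beta\theta(i)}p\Big),\qquad
\Theta_i(s)=p\int_0^{(s+\beta\theta(i))/p}\chi(t)\,dt.$$
In a still cell put $\chi_i(s)=\omega_D$ and $\Theta_i(s)=s\omega_D$. For $s=0,\dots,p$, define flows
$$\Phi_s(e)=sK^0(e)+\Theta_{e^-}(s)H(e)+\chi_{e^-}(s)\psi(e).$$

For a vertex function $\phi$ and a flow $f$, the flow $e\mapsto\phi(e^-)f(e)$ has net inflow
$$\phi(i)\partial f(i)-\sum_{e:\,e^+=i}f(e)\nabla\phi(e)$$
at $i$. On an edge inside a moving cell, both $|\nabla\Theta(s)-\chi_{e^+}(s)\beta\nabla\theta|$ and $|\nabla\chi(s)|$ are at most $\Lambda^2/(\eta p)$. Also $0\le\Theta_i(s)-\Theta_i(0)\le p$. Together with (C.5), these facts give, on moving cells,
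$$\big|\partial\Phi_s(i)-\Theta_i(0)\partial H(i)-\chi_i(s)\zeta(i)\big|\le\alpha(i),$$
where
$$\alpha(i)=|h(i)|+p\big(|\partial K^0(i)|+|\partial H(i)|\big)+\frac{\Lambda^2}{\eta p}\sum_{e:\,e^+=i}\big(|H(e)|+|\psi(e)|\big).$$
On still cells, $|\partial\Phi_s|\le\alpha$. The field $\alpha$ is UI, and $|\alpha|\le3\eta n$ for large $p$.

Define real-valued stocks
$$z_s=z^0+\alpha+\partial\Phi_s+\begin{cases}-\Theta(0)\,\partial H&\text{on moving cells},\\ \omega_D\,\zeta&\text{on a still cell }D.\end{cases}$$
With $f_s=\Phi_{s+1}-\Phi_s$, we have $z_{s+1}=z_s+\partial f_s$ and
$$0\le z_s-\big[(1-\chi(s))z^0+\chi(s)z^1\big]\le2\alpha.\tag{C.6}$$
In particular $z_s\ge0$, and $|z_s|$ does not depend on $s$.

On moving cells, the average of $\chi_i(s)$ over $s=0,\dots,p-1$ is $1/2+O(1/(\eta p))$. Averaging (C.6) and using (C.4) therefore gives, for large $p$,
$$|z_0|\le\tfrac12(|z^0|+|z^1|)+O(\eta n).\tag{C.7}$$

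The stocks $z_s$ and flows $f_s$ form a circulation in the time-expanded graph, closed by one return arc carrying $|z_0|$. Let $(\hat z_s,\hat f_s)$ be a rounding of it. Then $\hat z_s\ge0$ and $|\hat z_0|\le|z_0|+1$.

*Step 4: Execution.* Say that $i$ has *mode* $\omega$ in round $s$ if $\chi_i\equiv\omega$ on $[s,s+1]$. Let $A^\omega_s$ be the set of such stations. By (C.6) and integrality, $\hat z_s\ge z^\omega$ on $A^\omega_s$.

In round $s$, simulate both routines. Routine $\omega$ receives the real requests with destinations in $A_s^\omega$ and artificial requests elsewhere. Retain only its offers and moves inside $A_s^\omega$, drawing all other answers artificially. Treat each move into $A_s^\omega$ as an insertion and each move out as a deletion.

This defines a script whose initial stock is at most $\hat z_s$. Shadow it by Lemma 3.2, finishing with net flow $\hat f_s$ and stock $\hat z_{s+1}$.

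The cut of $\mathcal Q$ contributes $o(n)$ to every estimate below. Inside a still cell, all stations always have mode $\omega_D$. For an edge or loop inside a moving cell, the phases $\beta\theta$ at its ends differ by at most $\Lambda$. Hence, for each $\omega$, both ends have mode $\omega$ in $p/2+O(\eta p+\Lambda)$ rounds, and exactly one end has it in $O(\Lambda)$ rounds. Summing over all rounds gives three estimates.

- By (C.4), the scripts earn at least $\frac p2(R^0+R^1)-O(\eta p+\Lambda)n$.
- The expected number of insertions is $O(\Lambda n)$, and each costs at most $C_0T$.
- The final corrections cost $O\big((\eta p+\Lambda)n+\|\psi\|/\eta\big)$.

To check the last estimate, take an edge inside a cell. If both ends have mode $\omega$, then $\hat f_s=f_s=K^\omega$ there, which is exactly the script's net flow. In the other $O(\eta p+\Lambda)$ rounds, the script's net flow is zero and $|\hat f_s|\le|K^0|+|K^1|+|\psi|/(\eta p)+1$.

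For large $p$, the resulting policy therefore earns at least $\frac p2(R^0+R^1)-O(\eta pn)$. Its traffic and initial stock are UI. Its net flow is within $O(\eta pn)$ of $\Phi_p-\Phi_0$, since rounding changes $f_s(e)$ only in those other rounds.

The flow $J=(\Phi_p-\Phi_0)/(pT)$ equals $(K^0+K^1)/(2T)$ on moving cells and $K^{\omega_D}/T$ on still cells. Thus $\|\partial J\|=o(n)$, and by (C.3),
$$\big\|J-(K^0+K^1)/(2T)\big\|_*\le\eta n+o(n).$$
Apply Lemma 3.4 with horizon $pT$ and use (C.7). This gives (3.3) for the midpoint with tolerance $O(\eta)$. Since $\eta$ is arbitrary, the midpoint is attainable. **Q.E.D.**

## D Proof of Proposition 3.6

### D.1 A Truncated Stationary Process

Mix each $\pi_C$ with the uniform law, with a small weight $\delta>0$, and multiply $y_C,w_C$ by $1-\delta$. Choose $\delta=\delta_\nu$ so that the objective, the mean fleet and $J^*$ change by at most one.

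For each zone, run the following chain independently. In state $x$, a request of type $\tau$ receives offer $u$ with probability $y_C(x,u)/(\lambda_\tau\pi_C(x))$. A move along $a$ also occurs spontaneously at rate $w_C(x,a)/\pi_C(x)$. By the balance equations, $\pi_C$ is stationary, and we start from it.

Let $X_t$ be the stock, and let $N_t(e)$ count the moves during $[t,t+1)$ along an edge or loop of $G^\circ$. Since $U\ge0$,
$$\mathbb E|X_0|\le m+1,\qquad\mathbb E|N_0|\le(1+\bar c)n.$$
Take integers $B=B_\nu\to\infty$ sufficiently slow for the bounded increasing array $n^{-1}\mathbb E(|X_0\wedge B|+|N_0\wedge B|)$. For $b\le B$ we have $(x\wedge B-b)^+=x\wedge B-x\wedge b$. It follows that
$$\tilde X_t=X_t\wedge B\quad\text{and}\quad\tilde N_t=N_t\wedge B$$
are UI.

In each unit interval, *keep* the first $B$ moves on each edge or loop of $G^\circ$. Let $F_t$ be the net flow of the kept moves. Put $J=\mathbb EF_0$, and let $r$ be their expected reward per unit time. Let $g$ be the mean rates of all other non-loop moves, including those across $\Gamma$, each counted once. Then $\|J+\operatorname{net}g-J^*\|\le1$.

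Given a constant horizon, call a station *exceptional* if it touches $\Gamma$, or if its stock or an incident count $N_t(e)$ exceeds $B$ at some integer time within the horizon. By Markov's inequality, the expected number of exceptional stations is $o(n)$.

Rides that are not kept end at exceptional stations, and the Poisson request counts are UI. By (3.2), these rides have rate $o(n)$. Hence $r-c(g)\ge U-o(n)$. Likewise, (3.2) gives
$$\mathbb E\|\tilde X_{t+1}-\tilde X_t-\partial F_t\|=o(n),\tag{D.1}$$
because this UI field vanishes at non-exceptional stations. It remains to show that $(J,m,r)$ is attainable.

### D.2 Conditioning on the Density

Take $\mathcal Q$ from Lemma C.1 for $\tilde X_0$, and put $\rho_t=\Pi_{\mathcal Q}\tilde X_t$. Only the cut of $\mathcal Q$ contributes to $\Pi_{\mathcal Q}\partial F_t$. So (D.1) gives
$$\mathbb E\|\rho_t-\rho_0\|=o(n)\quad\text{for each constant integer }t.\tag{D.2}$$

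Fix $\varepsilon>0$ and choose constants in the following order.

1. Choose $b\ge1$ with $\mathbb E|(\tilde N_0-b)^+|\le\varepsilon n$. Put $p=\lceil(b/\varepsilon)^2\rceil$ and $\eta=\varepsilon/p$.
2. Choose $b'$ with $\mathbb E|(\tilde X_0-b')^+|\le\eta n$, and a power of two $L\ge b'/\eta$.
3. Choose $j$ so that $\mathbb E\|\Pi_j\tilde X_0-\rho_0\|\le\eta n$ and $\mathcal P_j$ has at most $\eta n$ cells.
4. Choose an integer $T\ge k_j(\kappa+1)/\varepsilon$.

Fix $D\in\mathcal Q$, on which $\rho_t$ is a scalar. Let $Z$ be independent and uniform on $[0,\eta]$. The law of $\rho_0+Z$ is continuous, so there are $0=t_1<\dots<t_{L+1}=\infty$ such that each $[t_l,t_{l+1})$ has probability $1/L$. Put
$$\varphi_l(\rho)=L\,\mathbb P\big(\rho+Z\in[t_l,t_{l+1})\big),\qquad\mu^l=t_l\wedge b'\ \text{ on }D.$$
Each $\varphi_l$ is bounded by $L$ and is $(L/\eta)$-Lipschitz.

Let $\mathbb P_{D,l}$ have density $\varphi_l(\rho_0)$ with respect to $\mathbb P$. This changes only the initial law of the chain, and the $L$ laws average to $\mathbb P$. For a field, $\mathbb E_l$ means that each coordinate in $D$ is integrated under $\mathbb P_{D,l}$. We write $\operatorname{avg}_l$ for the average over $l$.

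If $\rho_0+Z\in[t_l,t_{l+1})$, then
$$|\rho_0-\mu^l|\le\eta+(\rho_0-b')^++(\mu^{l+1}-\mu^l).$$
The last term has expectation $b'/L$. Summing over stations gives
$$\operatorname{avg}_l\mathbb E_l\|\rho_0-\mu^l\|\le3\eta n,\qquad
\operatorname{avg}_l|\mu^l|\le m+1+3\eta n.\tag{D.3}$$

The new laws are nearly stationary. Let $Y_t$ be a UI field, jointly stationary with the chain, on stations or on edges inside cells. Coordinatewise,
$$\mathbb E_lY_t-\mathbb E_lY_0=\mathbb E\big[(\varphi_l(\rho_0)-\varphi_l(\rho_t))Y_t\big].$$
By (D.2) and (3.2), for constant $t$,
$$\|\mathbb E_lY_t-\mathbb E_lY_0\|=o(n).\tag{D.4}$$

Define $J^l=\mathbb E_lF_0$ inside cells of $\mathcal Q$, and $J^l=0$ on the cut. This flow is UI. Applying (D.4) to $\tilde X_t$, and using (D.1) and (3.2), gives
$$\|\partial J^l\|=o(n),\qquad\|\operatorname{avg}_lJ^l-J\|=o(n).\tag{D.5}$$
Applying (D.4) to the field $|\Pi_j\tilde X_t(i)-\mu^l(i)|$, and using (D.3), gives
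$$\operatorname{avg}_l\mathbb E_l\|\Pi_j\tilde X_t-\mu^l\|\le4\eta n+o(n),\qquad t\in\{0,T\}.\tag{D.6}$$

### D.3 One Routine for Each Conditional Law

Round $\mu^l$ to an integer stock $z^l\le b'+1$, changing the total in each cell of $\mathcal P_j$ by at most one. Then $\|\Pi_jz^l-\mu^l\|\le\eta n$. We define a script that starts from $z^l$ and has $p$ rounds of length $T$. Each round proceeds as follows.

1. Every $D\in\mathcal Q$ starts a fresh independent copy of its zone's chain under $\mathbb P_{D,l}$. The copy receives real requests with destinations in $D$ and artificial requests elsewhere. On $D$, the symbol $\tilde X$ now refers to this copy.
2. In each cell of $\mathcal P_j$, insert or delete vehicles to match the total of $\tilde X_0$. Then reposition within that cell to reach $\tilde X_0$.
3. Follow the kept moves inside $D$, inserting a vehicle whenever an offer or move needs one. Answers to offers whose rides would not be followed are drawn artificially.
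4. Adjust the stock to $\tilde X_T$ by insertions and deletions.

Steps 3 and 4 need insertions only at exceptional stations and at stations touching the cut of $\mathcal Q$. At such a station, they need at most $1+\tilde X_T$ plus the number of incident kept moves. Since $\mathbb P_{D,l}\le L\mathbb P$, their expected total is $o(n)$ by (3.2).

By (D.6), Step 2 needs at most $8\eta n+o(n)$ insertions per round, in expectation and on average over $l$. Therefore
$$\operatorname{avg}_l\mathbb EI\le8\varepsilon n+o(n).\tag{D.7}$$

In the same sense, Step 2 uses at most $k_j(m+1)\le\varepsilon Tn$ empty moves per round. Its traffic on an edge is at most the expected total of $\tilde X_0$ in the surrounding cell of $\mathcal P_j$. So each script has UI traffic, and the rewards satisfy
$$\operatorname{avg}_lR^l\ge pT\big(r-O(\varepsilon n)\big).\tag{D.8}$$
Here and below, $O(\cdot)$ depends only on $\Delta$ and $\bar c$.

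On an edge inside $D$, the rounds produce $p$ independent copies of $Y=T^{-1}\sum_{t<T}F_t(e)$. Clipping at $\pm b$ shows that their average has mean absolute deviation at most
$$b/\sqrt p+2\,\mathbb E_l(|Y|-b)^+.$$
We have $|Y|\le T^{-1}\sum_{t<T}\tilde N_t(e)$. By convexity and the choice of $b$ and $p$, these bounds sum over edges to $O(\varepsilon n)$, on average over $l$. By (D.4), the means $\mathbb E_lY$ differ from $J^l$ by $o(n)$ in total. Adding the moves of Step 2, the script's total net flow $F$ satisfies
$$\operatorname{avg}_l\mathbb E\|F-pTJ^l\|=O(\varepsilon pTn).\tag{D.9}$$

Apply Lemma 3.4 to each script, with horizon $pT$ and flow $J^l$. By (D.3), (D.5) and (D.7)–(D.9), the $L$ resulting routines have, on average, a flow rate within $O(\varepsilon n)$ of $J$, a fleet of at most $m+O(\varepsilon n)$, and a reward rate of at least $r-O(\varepsilon n)$.

Since $L$ is a power of two, repeated use of Proposition 3.5 shows that this average is attainable. As $\varepsilon$ is arbitrary, so is $(J,m,r)$. **Q.E.D.**

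## E Proofs of Lemma 4.1 and Theorems 5.1 and 5.2

### E.1 Proof of Lemma 4.1

*Part 1.* Take the total offer rates $y(u)$ and empty-move rates $g$ from an optimal solution of (LP), for any zoning. Place $(\Delta+1)T$ vehicles at each station. Over a period of length $T$, intend to make offer $u\in O_\tau$ with probability $y(u)/\lambda_\tau$, regardless of the state. Let each station serve at most $(\Delta+1)T$ rides, and draw any further answers artificially.

The number of intended rides from a station is Poisson with mean at most $(\Delta+1)T$. Thus $O(n\sqrt T)$ rides are missed in expectation. The intended ride flow deviates from its mean by $O(n\sqrt T)$ in expected norm, and its mean plus $T\operatorname{net}g$ is a circulation.

The initial stock can therefore be restored at expected cost $Tc(g)+O(n\sqrt T)$. This policy earns $U-O(n/\sqrt T)$ per unit time. Take $T$ of order $\varepsilon^{-2}$ and $\kappa=(\Delta+1)T$.

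*Part 2.* Start with singleton zones. Suppose a connected set $A$, with $|A|\le k$, contains more cut edges than there are edges leaving it. Make $A$ a zone, and split the remainders of the other zones into components. This reduces the cut, so the process stops in polynomial time.

Sum the stopping inequalities over the zones of an optimal zoning with cut $\Gamma^*$. This gives $|\Gamma\setminus\Gamma^*|\le2|\Gamma^*|$, so $|\Gamma|\le3|\Gamma^*|$.

*Part 3.* For a zone $C$ and each initial stock in $\mathcal X_C$, we have a finite-horizon problem whose terminal cost is a minimum-cost flow. Divide $[0,T]$ into intervals of length $h$. Restrict to policies that reposition only at grid times and answer only the first request in each interval.

Such a policy can simulate an arbitrary one. At the start of an interval, sample a first arrival time, conditional on there being an arrival. Simulate the policy without requests up to that time, and make its moves at once. If a real request arrives, present it to the simulation at the sampled time, and use artificial requests for the rest of the interval. If none arrives, continue without requests. At the end of the interval, catch up by empty moves.

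The simulation has the correct law. It has at most $(|C|h)^2/2$ artificial requests per interval in expectation, and each loses at most $1+\bar c$. The total loss per unit time is at most $(1+\bar c)khn$.

Take $h\le\varepsilon/(2(1+\bar c)k)$. Solve each zone by backward induction over at most $(m+1)^k$ states, with enough precision that numerical errors total at most $\varepsilon n/2$. Finally, choose the initial stocks subject to $|z|\le m$ by the knapsack dynamic program. **Q.E.D.**

### E.2 Proof of Theorem 5.1

Suppose the theorem fails for some $\kappa$ and $\varepsilon_0$. For every $\nu$, choose a counterexample. Thus, for each $T\le\nu$, some rounding of $TJ^*$ admits no timetable policy earning $U-\varepsilon_0n$. The sequence of counterexamples satisfies (3.1).

Take $(J,m,r)$ and $g$ from Proposition 3.6. For a small $\varepsilon>0$, choose a routine satisfying (3.3). By repetition, we may assume $T\ge1/\varepsilon$. Let $K^*$ be the bad rounding for this constant $T$. Split $K^*=K^\circ+K^\Gamma$ and $g=g^\circ+g^\Gamma$ into their parts on $G^\circ$ and $\Gamma$.

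Delete at most $\varepsilon n$ vehicles from $z$ to obtain a stock $z'$ with $|z'|\le m$. Shadow the routine from $z'$ by Lemma 3.2. The final stock $x_T$ and the backlog satisfy
$$x_T+\partial\hat g=z'+\partial K.$$
By the definition of $\|\cdot\|_*$, there is a flow $f$ on $G^\circ$ with
$$\partial f=\partial(K^\circ-K-T\operatorname{net}g^\circ),\qquad\|f\|\le|\mathcal E|+\varepsilon Tn+o(n).$$
Since $\partial K^*=0$,
$$x_T+\partial\hat g+T\partial g^\circ+\partial f+\partial K^\Gamma=z'.$$

This is a fractional way to restore $z'$ with timetable $K^\Gamma$. The cheapest integer way costs no more. Since $J$ vanishes on $\Gamma$, we also have $c(K^\Gamma)\le Tc(g^\Gamma)+o(n)$. The expected reward per period is therefore at least
$$T(r-\varepsilon n)-C_0T\varepsilon n-Tc(g)-\bar c\big(|\mathcal E|+\varepsilon Tn\big)-o(n)\ \ge\ T\big(U-O(\varepsilon n)\big).$$

The actions of a zone may still depend on requests in other zones. Let each zone instead run its own simulation of the whole policy, with artificial requests and answers outside the zone. This preserves the law of each zone's trajectory. Rewards and restoration costs are sums over zones, so their expectations do not change.

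We have obtained a timetable policy earning $U-O(\varepsilon n)$, where the constant depends only on $\Delta$ and $\bar c$. For small $\varepsilon$, this is a contradiction. **Q.E.D.**

### E.3 Proof of Theorem 5.2

By Lemmas 3.1 and 4.1(1), any output earns at least $V^*-3\varepsilon n$. For bounded $k$, each iteration takes polynomial time, since $m\le\kappa n$ after parking. It remains to bound $k$.

Let $\nu$ be given by Theorem 5.1. Let $k_0$ be the component size in Definition 2.1 for $\delta=1/(3\nu)$.

If $n\ge\nu$ and $k\ge\max\{k_0,\nu\}$, then $|\Gamma|\le n/\nu$. Theorem 5.1 and Lemma 4.1(3) show that the stopping test succeeds for some $T\le k$.

If $n<\nu\le k$, the zoning has a single zone. The stationary chain of Appendix D.1 then conserves vehicles and uses at most $m$ of them. In each period, reposition to cover a sample of its initial stock, follow the chain, and return. The two repositioning steps cost at most $2\bar cmn$.

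Letting the perturbation $\delta$ in Appendix D.1 tend to zero shows that the best timetable reward is at least $U-2\bar cmn/T$. The test therefore succeeds once $k\ge\max\{\nu,2\bar c\kappa\nu/\varepsilon\}$.

In both cases, $k$ is bounded in terms of $\mathcal G$, $\bar c$ and $\varepsilon$. **Q.E.D.**
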